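# Convergence of Embedded Self Predictions at Every Target Interval without Bellman Sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ESP-Table, the tabular learning algorithm for the embedded self-prediction (ESP) model of Lin, Lam and Fern. Their theorem gives approximate convergence of the agent's predictions for a large target update interval $K$, under a condition called Bellman sufficiency, and leaves $K=1$ open. We prove exact, almost sure convergence for every $K\ge1$ under weaker hypotheses. We then treat quantized hash functions, whose cells the predictions cross during learning. Here the features need only distinguish action values at the optimal policy. With random initialization and two learning timescales, the failure probability for $n$ features and cell diameter $\delta$ is $O(\delta^{n-1}\log(1/\delta))$. A three-state example shows that the exponent is optimal.

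## 1 Introduction

An ESP agent (Lin et al., 2021) predicts how human-provided features will accumulate under its own policy and computes its action values from those predictions. Its preferences can then be explained by comparing predictions, provided the predictions are correct. Correctness is not automatic, because the predictions determine the policy that they describe.

Lin et al. handle this feedback by freezing target tables for $K$ steps, where $K$ depends on the desired accuracy. They ask whether a stronger result holds for $K=1$. Our first contribution answers this question: every $K$ works, and the prediction error tends to zero (Theorem 1). We also replace Bellman sufficiency by a condition that is necessary and sufficient.

Both that result and the original theorem need a hash function that is constant on large regions, which generally excludes fine quantizers. Our second and main contribution removes this restriction (Theorem 2). It assumes of the features only that the optimal predictions determine the optimal values, which holds for almost every feature function. The key idea is that the combining table repairs itself as long as pairs with different values do not come close *at the same time*. In two or more dimensions, randomly initialized predictions rarely do so.

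Our third contribution is a lower bound matching the dependence of Theorem 2 on the cell size, up to a logarithm (Theorem 3).

**Scope of the Guarantees.** Theorem 1 allows any standard exploration and learning rates. Theorem 2 keeps the update rules of ESP-Table but prescribes the learning rates and initialization, and it holds with high probability. Theorem 3 shows that probability one is impossible in that setting. For generic features, a restart rule recovers it (Corollary 1).

## 2 The ESP Model and ESP-Table

Consider a finite MDP with state-action pairs $Z=S\times A$, where $N=|Z|$ and $|A|\ge 2$. It has transitions $T(z,s')$, rewards $R(z)$, discount $\beta\in[0,1)$ and Bellman optimality operator $B$. As the original theorem presupposes, the optimal policy $\pi^*$ is unique. Let $\Delta>0$ be the smallest gap $V^*(s)-Q^*(s,a)$ of a suboptimal action.

**Generalized Value Functions (GVFs).** Given features $F:Z\to\mathbb R^n$ and $\gamma\in[0,1)$, the GVF $G^\pi$ of a deterministic policy $\pi$ is the fixed point of
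$$B_F^\pi[G](z)=F(z)+\gamma\sum_{s'}T(z,s')G(s',\pi(s')).$$
Write $G^*=G^{\pi^*}$. We view GVF tables as $N\times n$ matrices with norm $\|G\|=\max_z|G(z)|$, where $|\cdot|$ is Euclidean length. The *attainable set* of $z$ is $\Gamma(z)=\operatorname{conv}\{G^\pi(z):\pi\}$.

**ESP-Table.** A hash function $h:\mathbb R^n\to I$ divides $\mathbb R^n$ into at most countably many Borel *cells*. A GVF table $G_t$ and a combining table $C_t:I\to\mathbb R$ define $Q_t(z)=C_t[h(G_t(z))]$, with greedy policy $\pi_t$. The target tables at step $t$ are the tables of step $t'=K\lfloor t/K\rfloor$. After visiting $z_t=(s_t,a_t)$ and observing $s_{t+1}$, the algorithm sets $a'=\pi_{t'}(s_{t+1})$ and performs
$$G(z_t)\xleftarrow{\alpha_{F,t}}F(z_t)+\gamma G_{t'}(s_{t+1},a'),$$
$$C[h(G_{t+1}(z_t))]\xleftarrow{\alpha_{C,t}}R(z_t)+\beta Q_{t'}(s_{t+1},a').$$
Here $x\xleftarrow{\alpha}y$ replaces $x$ by $(1-\alpha)x+\alpha y$. We take $C_0$ bounded. Then $C_t$ is uniformly bounded, and $\|G_t\|\le L:=\max\{\|G_0\|,\|F\|/(1-\gamma)\}$.

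The *standard conditions* are those of Q-learning. The pair $z_t$ and both rates, which lie in $[0,1]$, are chosen before $s_{t+1}$ is drawn. Almost surely, each rate is square summable and has an infinite sum over the visits to each pair.

**The Earlier Guarantee.** Lin et al. call $h$ *locally consistent* at a point if it is constant near that point. They call $(F,h)$ *Bellman sufficient* if, for every model $(G,C)$ with Q-function $Q$ and greedy policy $\pi$,
$$h(B_F^\pi[G](z))=h(B_F^\pi[G](y))\quad\Longrightarrow\quad B[Q](z)=B[Q](y).$$
They assume the standard conditions, Bellman sufficiency, and local consistency at every input. Their conclusion is that for each tolerance there is a $K$ for which $\pi_t\to\pi^*$ and the limiting GVF error is within the tolerance.

Imposed on all of $\mathbb R^n$, these hypotheses are very restrictive. A locally constant $h$ on $\mathbb R^n$ is constant, and Bellman sufficiency with $C=0$ then makes $R$ constant. Our results impose conditions on much smaller sets.

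## 3 Convergence for Every Target Interval

Fix a tolerance $0\le\eta<(1-\beta)\Delta/2$, and write $E_t=\|Q_t-Q^*\|_\infty$.

**Definition 1 (Conflict and Success).** Pairs $z,y$ *conflict* if $|Q^*(z)-Q^*(y)|>\eta$. A run *succeeds* if
$$\pi_t=\pi^*\text{ for all large }t,\qquad G_t\to G^*,\qquad \limsup_t E_t\le\frac{\eta}{1-\beta}.$$

In a successful run the policy and the GVFs converge exactly. When $\eta=0$, so do the action values.

**Theorem 1.** *Suppose that the standard conditions hold and that $h$ is locally consistent at each point of $\bigcup_z\Gamma(z)$. Let $K\ge1$ and the initial tables be arbitrary.*

*(a) If $h(G^*(z))\ne h(G^*(y))$ whenever $z$ and $y$ conflict, then ESP-Table succeeds almost surely.*

*(b) For $\eta=0$, the condition in (a) is necessary for success with positive probability. It is implied by Bellman sufficiency, even if that is required only of models with $G=G^*$.*

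The proof is in Appendix A. In particular, the original hypotheses give $G_t\to G^*$ and $Q_t\to Q^*$ at $K=1$.

The new condition is strictly weaker than Bellman sufficiency. For example, take $\gamma=0$, $F=Q^*$ and a hash separating the distinct values of $Q^*$. The condition holds, but Bellman sufficiency fails whenever two pairs have equal values and different rewards.

## 4 Convergence for Quantized Hash Functions

We say that $h$ has *mesh* $\delta$ if its cells have diameter at most $\delta$ and each bounded set meets finitely many of them. With such a hash, a prediction moves through many cells during learning. It reads entries that are untrained or were trained for other pairs, and the resulting policy errors alter its path.

**Definition 2 (Feature Resolution).** The *resolution* of $F$ is
$$\rho=\min\{|G^*(z)-G^*(y)|:z,y\text{ conflict}\}.$$

Our only assumption on the features is $\rho>0$. For $\eta=0$ it says that some combining function maps $G^*$ to $Q^*$, without which no ESP model is correct.

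This assumption holds for almost every $F$, because $F\mapsto G^*$ is a linear bijection. It also holds for every reward decomposition $R=w\cdot F$ with $\gamma=\beta$. In that case $Q^*=w\cdot G^*$, so $\rho>\eta/|w|$.

**Learning Rates.** Fix exponents with $1/2<q<2p-1\le1$, such as $p=1$ and $q=2/3$. For an offset $m\ge1$, put
$$\alpha_t=(t+m)^{-p},\qquad\lambda_t=(t+m)^{-q}.$$
At each step an independent fair coin sets $(\alpha_{F,t},\alpha_{C,t})$ to $(\alpha_t,0)$ or $(0,\lambda_t)$. Thus the combining table learns faster than the GVFs. The coin ensures that the sampled next state does not influence which entry of $C$ is trained on it.

**Exploration.** The agent is $\epsilon$-greedy with respect to $Q_t$, for a fixed $\epsilon\in(0,1]$. We assume that the MDP is communicating, meaning that each state can be reached from every other. Let $\mu$ be the stationary distribution on $Z$ of the $\epsilon$-greedy version of $\pi^*$. Its smallest entry $\mu_{\min}$ is positive.

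**Theorem 2.** *Use these rates and this exploration, with any $K\ge1$. Let $h$ have mesh $\delta<\rho$ and be locally consistent at the $N$ points $G^*(z)$. Draw the entries of $G_0$ independently from $\mathcal N(0,\sigma^2)$, where $\sigma\ge\sqrt{nN}\,\|F\|/(1-\gamma)$. Then*
$$\limsup_{m\to\infty}\mathbb P(\text{the run fails})\le\frac{55\,nN^2}{(1-\gamma)\mu_{\min}}\Big(\frac\delta\rho\Big)^{n-1}\Big(1+\log_+\frac{\sqrt n\,\sigma\rho^{n-1}}{\delta^n}\Big).\tag{1}$$

The proof is in Appendix B. For $n\ge2$ and any discount factors, the bound tends to zero with $\delta$. For a fixed ratio $\delta/\rho<1$, its main factor decays exponentially in the number of features.

A randomly shifted grid meets the local consistency requirement almost surely. To obtain a finite table, merge all cells that miss a ball about the origin of radius greater than $\|F\|/(1-\gamma)$. This adds to (1) only the probability that a row of $G_0$ lies outside the ball.

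**Corollary 1.** *In the setting of Theorem 2, suppose the rows of $G^*$ are more than $2\delta$ apart. Whenever two rows of $G_t$ come within $2\delta$, restart with a fresh $G_0$, with $C_0=0$, and with $m$ doubled. Almost surely there are finitely many restarts and the last run succeeds with $\eta=0$.*

For almost every $F$, the corollary applies at all small enough $\delta$.

## 5 Related Work

The closest result is the theorem of Lin et al. (2021), and we know of no later convergence result for ESP-Table. Learning with a *fixed* aggregation is well understood. Tsitsiklis and Van Roy (1996) give error bounds of the form $\eta/(1-\beta)$. Li et al. (2006) and Majeed and Hutter (2018) prove convergence of Q-learning under abstractions that preserve $Q^*$. Our Lemma 2(b) adapts these results, using the standard argument of Tsitsiklis (1994). Attainable sets are a form of the successor feature sets of Brantley et al. (2021).

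Baras and Borkar (2000) and Guan et al. (2026) adapt an aggregation on a slow timescale, using a rule designed to improve it. In ESP-Table the aggregation is a by-product of predicting features. Convergence analyses for successor features (Zhang et al., 2024; Shrirao et al., 2026) recover values linearly from the predictions and have no bootstrapped combining table. Weissmann et al. (2026) study target intervals for ordinary tabular Q-learning.

We borrow timescale separation from Borkar (1997) and the Poisson equation method from Benveniste et al. (1990). The path-length estimate in Lemma 5 is in the spirit of Rice's formula (Azaïs and Wschebor, 2009). The usual two-timescale theorem does not apply here, because the fast dynamics are discontinuous in $G$ and leave unoccupied entries unchanged. Lemma 3 takes its place.

## 6 Case Study: A Self-Confirming Collision

When two conflicting pairs enter one cell, the shared value can change the policy in a way that keeps them there.

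**Environment Description.** There are states $0,1,2$ and actions $a,b$. From state $0$, both actions lead to $1$ or $2$ with equal probability. From $j\in\{1,2\}$, both lead to $0$. For a unit vector $\mathbf v\in\mathbb R^n$, the rewards and features are as follows.

| Pair | $(0,a)$ | $(0,b)$ | $(j,a)$ | $(j,b)$ |
|---|---|---|---|---|
| $R$ | $1$ | $0$ | $8$ | $9$ |
| $F$ | $\mathbf v/\gamma$ | $0$ | $10\mathbf v$ | $0$ |

Take $\beta=\eta=0$, $\epsilon=1$, $\gamma=\delta^2$, $C_0=0$ and $\sigma=\sqrt{6n}/(\gamma(1-\gamma))$. Two cells are the open balls $\mathcal B_a,\mathcal B_b$ of radius $\delta/2$ about $\mathbf v/\gamma$ and $0$. A generically shifted grid of mesh $\delta$ divides the remaining space.

Here $G^*(j,b)=\mathbf v/(1-\gamma^2)$ and $\mu_{\min}=1/8$. For small $\delta$ we have $\rho=1/(1+\gamma)$, and Theorem 2 applies with bound $O_n(\delta^{n-1}\log(1/\delta))$.

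**Theorem 3.** *For each $n\ge1$ there is $c_n>0$ such that, for all small enough $\delta$ and every $K\ge1$, this environment satisfies*
$$\liminf_{m\to\infty}\mathbb P\big(G_t\not\to G^*\text{ and }\pi_t\ne\pi^*\text{ infinitely often}\big)\ge c_n\delta^{n-1}.$$

The proof is in Appendix C. Thus the exponent in (1) is optimal. The example also shows that Theorem 1 becomes false if local consistency is required only at the rows of $G^*$.

## 7 Summary

ESP-Table converges exactly at every target interval under hypotheses weaker than the original ones. With at least two features, a fine quantizer and suitable rates, it converges with high probability whenever the optimal predictions determine the optimal values. We have not quantified how large the offset $m$ must be, and our results do not cover neural networks. It also remains open whether Theorem 2 holds without the coin in the learning rates.

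## A Convergence Proof for Every Target Interval

We begin with a deterministic form of the usual Q-learning argument.

**Lemma 1.** *Let $x_t\in\mathbb R^d$ be bounded and let $\theta\in[0,1)$. Suppose that for each $i$ and all large $t$,*
$$x_{t+1}(i)\le(1-a_t(i))x_t(i)+a_t(i)\Big(\xi_t(i)+c+\theta\max_jx_{t'}(j)\Big),$$
*where $a_t(i)\in[0,1]$, $\sum_ta_t(i)=\infty$, and $\sum_ta_t(i)\xi_t(i)$ converges. Then $\limsup_t\max_ix_t(i)\le c/(1-\theta)$.*

*Proof.* Call the limit superior $\ell$ and fix $\omega>0$. Unroll the recursion from a time after which $\max_jx_{t'}(j)\le\ell+\omega$ and all interval sums of $a_t(i)\xi_t(i)$ have size at most $\omega$. The weight of the initial value tends to zero. The terms $a_t(i)\xi_t(i)$ receive nondecreasing weights in $[0,1]$, so summation by parts bounds their contribution by $\omega$. Hence $\ell\le c+\theta(\ell+\omega)+\omega$. Let $\omega\to0$. ∎

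In each application below, $\xi_t$ is a bounded function of $(z_t,s_{t+1})$ with conditional mean zero. The series $\sum_t a_t\xi_t$ then converges almost surely under the standard conditions.

**Lemma 2.** *Under the standard conditions, for any $h$ and $K$, the following hold almost surely.*

*(a) The distance from $G_t(z)$ to $\Gamma(z)$ tends to zero for every $z$.*

*(b) If each $h(G_t(z))$ is eventually constant and conflicting pairs end in different cells, then $\limsup_t E_t\le\eta/(1-\beta)$ and eventually $\pi_t=\pi^*$.*

*(c) If eventually $\pi_t=\pi^*$, then $G_t\to G^*$.*

*Proof.* (a) For $w\in\mathbb R^n$, the support function $U_w(z)=\max_\pi w\cdot G^\pi(z)$ of $\Gamma(z)$ is the optimal Q-function for reward $w\cdot F$ and discount $\gamma$. By its Bellman equation, $x_t(z)=w\cdot G_t(z)-U_w(z)$ satisfies Lemma 1 with $c=0$ and $\theta=\gamma$. The noise is the centered value of $\gamma\max_aU_w(s_{t+1},a)$. So every limit point $g$ of $G_t(z)$ satisfies $w\cdot g\le U_w(z)$ for all rational $w$, and therefore lies in $\Gamma(z)$.

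(b) There are countably many possible final assignments $\phi:Z\to I$. Fix one that separates conflicting pairs, and work on the event that it occurs. For $i\in\phi(Z)$, let $v(i)$ be the midpoint of the range of $Q^*$ on $\phi^{-1}(i)$. Put $x_t(i,\pm)=\pm(C_t[i]-v(i))$. For large $t$ we have $E_t\le\eta/2+\max x_t$.

Let $\xi_t$ be the centered value of $\beta V^*(s_{t+1})$. The combining target differs from $Q^*(z_t)+\xi_t$ by at most $\beta E_{t'}$. Lemma 1 therefore applies with rates $\alpha_{C,t}\mathbf 1\{\phi(z_t)=i\}$, with $c=(1+\beta)\eta/2$, and with $\theta=\beta$. It gives
$$\limsup_tE_t\le\frac\eta2+\frac{(1+\beta)\eta}{2(1-\beta)}=\frac\eta{1-\beta}<\frac\Delta2.$$
An error below $\Delta/2$ makes the greedy policy optimal.

(c) Apply Lemma 1 to the entries of $\pm(G_t-G^*)$, with $c=0$ and $\theta=\gamma$. ∎

**Proof of Theorem 1.** Each $\Gamma(z)$ is compact and connected. Hence $h$ equals $\phi(z):=h(G^*(z))$ on a neighborhood of it. Part (a) follows by applying the three parts of Lemma 2 in order.

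For (b), in a successful run eventually $Q_t(z)=C_t[\phi(z)]$. If also $Q_t\to Q^*$, then $Q^*$ is constant on each fiber of $\phi$. This proves necessity.

Now assume Bellman sufficiency for models with $G=G^*$. For every $\pi$ and $w$, the Bellman equation of $U_w$ gives $w\cdot B_F^\pi[G^*](z)\le U_w(z)$. So $B_F^\pi[G^*](z)$ lies in $\Gamma(z)$ and has cell $\phi(z)$. Bellman sufficiency then says that $B$ preserves the subspace of functions constant on the fibers of $\phi$. That subspace contains $Q^*=\lim_kB^k[0]$. ∎

## B Convergence Proof for Quantized Hash Functions

Let $\tau_t=\sum_{j<t}\alpha_j$. Let $\mathcal F_t$ be the history through $s_t$, before the action and coin of step $t$. Until Lemma 5, $G_0$ is fixed. Constants in $O(\cdot)$ may depend on the problem, the initial tables and $r$ below, but not on $t$ or $m$. We use
$$\alpha_{t'}=O(\alpha_t),\qquad \alpha_t-\alpha_{t+1}=O(\alpha_t^2),\qquad \lambda_t-\lambda_{t+1}=O(\lambda_t^2),\qquad \sum_t\lambda_t^2=O(1).$$

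Since the MDP is communicating and $\epsilon>0$, there is $p_0>0$ with the following property.

**(V)** Given $\mathcal F_t$, a pair $z$ and a coin outcome, the probability is at least $p_0$ that the first visit to $z$ from step $t$ onward occurs before step $t+|S|$ and has that coin outcome.

Applying (V) to consecutive blocks, the conditional Borel–Cantelli lemma for bounded nonnegative variables shows that the standard conditions hold.

Call a table *$r$-separated* if conflicting rows are at least $\delta+r$ apart. Call step $t$ *bad* if $\max\{E_t,E_{t'}\}\ge\Delta/2$. At every other step, $\pi_t=\pi_{t'}=\pi^*$.

**Lemma 3.** *For each $r>0$,*
$$\mathbb E\sum_t\alpha_t\mathbf 1\{G_t\text{ is }r\text{-separated and }t\text{ is bad}\}=O\big(m^{-(2p-q-1)}\big).$$

In words, policy errors have little total effect on the GVFs while conflicting rows stay apart, however often those rows change cells.

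*Proof.* **Windows.** Put $\theta=r/(9L)$ and divide the steps into windows $\{t:k\theta\le\tau_t<(k+1)\theta\}$. Consider a nonempty window $J$ with first step $t_1$. Throughout $J$, each row stays within $2L\theta$ of its position at $t_1$.

Call $J$ *clear* if conflicting rows of $G_{t_1}$ are more than $\delta+4L\theta$ apart. This event is in $\mathcal F_{t_1}$, and every window containing an $r$-separated table is clear. We condition on $\mathcal F_{t_1}$ for a clear window.

Call $z$ a *candidate* for cell $i$ if that cell meets the closed ball of radius $2L\theta$ about $G_{t_1}(z)$. There are $O(1)$ cells with candidates, and two candidates for one cell cannot conflict. We can therefore give each such cell a value $v(i)$ within $\eta/2$ of $Q^*(z)$ for all its candidates $z$.

Define
$$X(x)=\mathbb E\sum_{t\in J}\lambda_t(E_t-x)_+^2.$$
We claim that for every fixed $x\ge0$,
$$X(\eta+\beta x)=O(1+X(x)).\tag{2}$$

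**Errors at trained entries.** Let $\psi(w)=(|w|-\eta/2-\beta x)_+^2$. This function is convex and has a Lipschitz derivative. Put $\Phi_t=\sum_i\psi(C_t[i]-v(i))$, summing over cells with candidates. Let $g_t(z)$ be the summand for $i=h(G_t(z))$.

When the coin selects the combining table, $G$ does not change. The trained entry is then $i=h(G_t(z_t))$, which is known before $s_{t+1}$. Its target is bounded and has conditional mean $B[Q_{t'}](z_t)$, within $\eta/2+\beta E_{t'}$ of $v(i)$. By smoothness, replacing the target by its mean changes the expected value of $\psi$ by $O(\lambda_t^2)$. Convexity then gives
$$\mathbb E[\Phi_{t+1}-\Phi_t]\le-\mathbb E[\alpha_{C,t}g_t(z_t)]+\lambda_t\mathbb E(E_{t'}-x)_+^2+O(\lambda_t^2).$$
Sum over $J$. Each target table is used for $K$ steps, $\lambda_t\le\lambda_{t'}$, and fewer than $K$ steps of $J$ have $t'<t_1$. Since $\Phi$ is nonnegative and $O(1)$,
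$$\mathbb E\sum_{t\in J}\alpha_{C,t}g_t(z_t)\le KX(x)+O(1).\tag{3}$$

**Errors at all occupied entries.** Suppose $t,\dots,t+|S|-1\in J$, and let $z$ attain $E_t$. Then $g_t(z)\ge(E_t-\eta-\beta x)_+^2$. Until its next visit, $z$ stays in the same cell, whose entry changes by $O(\lambda_t)$ in $|S|$ steps. By (V),
$$p_0\lambda_t(E_t-\eta-\beta x)_+^2\le\mathbb E\Big[\sum_{j=t}^{t+|S|-1}\alpha_{C,j}g_j(z_j)\,\Big|\,\mathcal F_t\Big]+O(\lambda_t^2).$$
Sum over these $t$ and use (3). The fewer than $|S|$ omitted steps contribute $O(1)$, so (2) follows.

**Summing over windows.** Let $x_0$ be a deterministic bound on $E_t$, so that $X(x_0)=0$. The sequence $x_{k+1}=\eta+\beta x_k$ tends to $\eta/(1-\beta)<\Delta/2$. A fixed number of applications of (2) therefore gives $X(x)=O(1)$ for some $x<\Delta/2$. Counting target steps as in (3), we obtain
$$\mathbb E\sum_{t\in J}\lambda_t\mathbf 1\{t\text{ is bad}\}=O(1).$$

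The ratio $f_t=\alpha_t/\lambda_t$ decreases, so this window contributes $O(f_{t_1})$ to the sum in the lemma. Regard $f$ as a step function of $\tau$, equal to $f_t$ on $[\tau_t,\tau_{t+1})$. For window $k\ge1$, the value $f_{t_1}$ is at most the average of $f$ on $[(k-1)\theta,k\theta)$. The sum of these values over all windows is at most
$$f_0+\theta^{-1}\sum_t\alpha_t^2/\lambda_t=O\big(m^{-(2p-q-1)}\big).\qquad∎$$

We next compare $G_t$ with its mean path under the optimal policy. Let $P^*$ be the transition matrix on $Z$ under $\pi^*$, and set
$$W=\mathrm{Id}-\gamma P^*,\qquad D=\operatorname{diag}(\mu),\qquad H=\tfrac12DW,\qquad\kappa=\tfrac12(1-\gamma)\mu_{\min}.$$
The absolute row and column sums of $H$ are at most $1$, so its spectral norm is at most $1$. For $0\le a\le1$, the matrix $\mathrm{Id}-aH$ is nonnegative with row sums at most $1-a\kappa$. Hence $e^{-\tau H}$ has row-sum norm at most $e^{-\kappa\tau}$. Define
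$$\bar G(\tau)=G^*+e^{-\tau H}(G_0-G^*).$$

**Lemma 4.** *Let $r>0$.*

*(a) For every $m$, the run succeeds almost surely on the event that $G_t$ is $r$-separated for all large $t$.*

*(b) If $\bar G(\tau)$ is $2r$-separated for all $\tau\ge0$, then $\sup_t\|G_t-\bar G(\tau_t)\|\to0$ in probability as $m\to\infty$.*

*Proof.* Put $Y_t=G_t-G^*$ and $\zeta_t=Y_{t+1}-e^{-\alpha_tH}Y_t$. Unrolling this recursion and summing by parts gives, for $t_0<t$,
$$\big\|Y_t-e^{-(\tau_t-\tau_{t_0})H}Y_{t_0}\big\|\le\Big(1+\frac1\kappa\Big)\max_{t_0\le j<t}\Big\|\sum_{i=j}^{t-1}\zeta_i\Big\|.\tag{4}$$
Here we used that $\tau\mapsto e^{-\tau H}$ has total variation at most $1/\kappa$ in the row-sum norm.

Under the $\epsilon$-greedy version of $\pi^*$, let $P_\epsilon$ be the state transition matrix. Let $D(s)$ be the diagonal matrix giving the law of $z_t$ when $s_t=s$ under that policy. At a step that is not bad,
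$$\mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]=-\tfrac12\alpha_tD(s_t)WY_t+O(\alpha_t^2),$$
because $\|G_t-G_{t'}\|=O(\alpha_t)$.

The matrix $P_\epsilon$ is irreducible and the stationary mean of $D(s)$ is $D$. So the Poisson equation $\Psi(s)-(P_\epsilon\Psi)(s)=D(s)-D$ has a matrix-valued solution. Put $\Theta_t=\frac12\alpha_t\Psi(s_t)WY_t$. At a step that is not bad, both $\zeta_t$ and $\Theta_{t+1}-\Theta_t$ have conditional mean
$$-\tfrac12\alpha_t(D(s_t)-D)WY_t+O(\alpha_t^2).$$
At every step both are $O(\alpha_t)$. Therefore
$$\zeta_t=\Theta_{t+1}-\Theta_t+M_t+O\big(\alpha_t^2+\alpha_t\mathbf 1\{t\text{ is bad}\}\big),\tag{5}$$
where $M_t=O(\alpha_t)$ is a martingale difference.

(a) On the stated event, Lemma 3 and (5) show that $\sum_t\zeta_t$ converges almost surely. Letting $t\to\infty$ and then $t_0\to\infty$ in (4) gives $G_t\to G^*$. By local consistency at the rows of $G^*$, each pair eventually stays in one cell. Conflicting pairs end in different cells because $\delta<\rho$. Lemma 2(b) gives the remaining conclusions.

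(b) Fix $0<\omega\le r/2$ and consider the first $t$ with $\|G_t-\bar G(\tau_t)\|>\omega$. All earlier tables are $r$-separated. By (4) and (5), the deviation at this $t$ is at most a constant times
$$\alpha_0+\sup_k\Big\|\sum_{j<k}M_j\Big\|+\sum_j\alpha_j^2+\sum_j\alpha_j\mathbf 1\{G_j\text{ is }r\text{-separated and }j\text{ is bad}\}.$$
This quantity tends to zero in mean, by Doob's inequality and Lemma 3. So the probability that such a $t$ exists tends to zero. ∎

**Lemma 5.** *For Gaussian $G_0$ as in Theorem 2, the probability that two conflicting rows of $\bar G(\tau)$ come within $\delta$ at some $\tau\ge0$ is at most the right side of (1).*

*Proof.* Put $\delta'=(1+1/n)\delta$. If $\delta'\ge\rho$, the claimed bound exceeds $1$, so assume $\delta'<\rho$.

Fix conflicting $z,y$. Let $d^*=G^*(z)-G^*(y)$ and $\rho_0=|d^*|\ge\rho$. The difference of their rows in $\bar G(\tau)$ is
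$$d(\tau)=d^*+u(\tau)Y_0,\qquad u(\tau)=(\mathbf 1_z-\mathbf 1_y)^\top e^{-\tau H}.$$
We have $|\dot u|\le|u|\le2e^{-\kappa\tau}$. By the choice of $\sigma$, every row vector $w\in\mathbb R^N$ satisfies
$$|wG^*|\le\sigma|w|/\sqrt n,\qquad\mathbb E|wY_0|\le2\sqrt n\,\sigma|w|.\tag{6}$$

The path $d$ tends to $d^*$. If it meets the ball of radius $\delta$, it must travel at least $\delta/n$ inside the ball of radius $\delta'$. Thus
$$\mathbb P(\exists\tau:|d(\tau)|\le\delta)\le\frac n\delta\int_0^\infty\mathbb E\big[|\dot d|\,\mathbf 1\{|d|\le\delta'\}\big]\,d\tau.\tag{7}$$

Fix $\tau$, and set $k=(\delta'^2+n\sigma^2|u|^2)^{1/2}$ and $x=\rho_0/k$. The vector $d$ is Gaussian with covariance $\sigma^2|u|^2\,\mathrm{Id}$, and (6) gives $|\mathbb Ed|/k\ge x-1/n$. A Gaussian integral and the inequality $b^2/2\ge b-1/2$ yield
$$\begin{aligned}\mathbb P(|d|\le\delta')&\le e^{n/2}\,\mathbb E\,e^{-n|d|^2/(2\delta'^2)}\\&=\Big(\frac{\delta'}k\Big)^n\exp\Big(\frac n2-\frac{n|\mathbb Ed|^2}{2k^2}\Big)\le e\Big(\frac{\delta'}{\rho_0}\Big)^n\big(xe^{1-x}\big)^n.\end{aligned}$$
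The last factor is at most $\min\{1,ex\}$.

Write $\dot u=au+w$ with $w\perp u$, so that $|a|\le1$ and $|w|\le|u|$. Then $\dot d=a(d-d^*)+wY_0$, and $wY_0$ is independent of $d$. By (6), the integrand in (7) is at most
$$2(\rho_0+k)\,\mathbb P(|d|\le\delta')\le2e(1+e)\rho_0(\delta'/\rho_0)^n\le55\,\delta(\delta/\rho)^{n-1}=:\Lambda.$$
It is also at most $\mathbb E|\dot d|\le4\sqrt n\,\sigma e^{-\kappa\tau}$. The integral is therefore at most
$$\frac\Lambda\kappa\Big(1+\log_+\frac{4\sqrt n\,\sigma}\Lambda\Big).$$
Substitute this into (7) and sum over at most $N^2/2$ choices of $\{z,y\}$. ∎

**Proof of Theorem 2.** Take $G_0$ outside the event of Lemma 5. Since $\bar G$ is continuous, $\bar G(\tau)\to G^*$ and $\rho>\delta$, the whole path is $2r$-separated for some $r>0$. By Lemma 4(b), all tables $G_t$ are $r$-separated with probability tending to one. By Lemma 4(a), the conditional probability of success then tends to one. Integrating over $G_0$ with bounded convergence proves (1). ∎

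**Proof of Corollary 1.** A run that never restarts is always $\delta$-separated, so it succeeds almost surely by Lemma 4(a).

Choose a ball of tables about $G^*$ on which all distances between rows exceed $2\delta$ by a fixed margin. It has positive Gaussian probability, and a path $\bar G$ starting in it stays in it. For $G_0$ in this ball, Lemma 4(b) shows that the probability of a restart tends to zero as $m\to\infty$, from each of the finitely many initial states. Hence every sufficiently late run has conditional probability bounded away from zero of being the last. ∎

## C Proof for the Case Study

We fix a small $\delta$ and then take $m$ large. In this appendix, constants in $O(\cdot)$ depend only on $n$, and $o(1)$ refers to $m\to\infty$. Write $z^\circ=(1,b)$.

**Proof of Theorem 3.** We show that the row of $z^\circ$ approaches $\mathcal B_b$ from the far side with probability at least $c_n\delta^{n-1}-o(1)$, and that it then cannot pass through.

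**Sampling.** Since $\epsilon=1$, the visited pairs do not depend on the tables. Given $s_0$ they are independent, and the state alternates between $0$ and $\{1,2\}$. Apply Kolmogorov's maximal inequality to the centered terms and the alternating series bound to their means. With probability tending to one, uniformly over pairs $z$ and intervals $J$,
$$\begin{aligned}\sum_{t\in J}\alpha_{F,t}\mathbf 1\{z_t=z\}&=\tfrac12\mu(z)\sum_{t\in J}\alpha_t+o(1),\\ \sum_{t\in J}\alpha_{C,t}\mathbf 1\{z_t=z\}&=\tfrac12\mu(z)\sum_{t\in J}\lambda_t+o(1).\end{aligned}\tag{8}$$
Here $\mu(z)/2$ is $1/8$ at state $0$ and $1/16$ elsewhere.

We work on this event and on the following event for the initial table. The row $G_0(z^\circ)/\sigma$ equals $-\ell\mathbf v+w$, with $\ell\in[2,3]$, $w\perp\mathbf v$ and $|w|\le\delta/10$. All other rows of $G_0/\sigma$ have length at most $1$. This event has probability at least $c_n\delta^{n-1}$.

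**The approach.** Put $U_t=G_t-F$, and let $t_0$ be the first step with $\tau_{t_0}\ge16\log\sigma$. By (8),
$$\Pi_{i,t}(z):=\prod_{i\le k<t:\ z_k=z}(1-\alpha_{F,k})=(1+o(1))\,e^{-\mu(z)(\tau_t-\tau_i)/2}.$$
Unrolling the updates gives
$$U_t(z)=\Pi_{0,t}(z)U_0(z)+\sum_{i<t:\ z_i=z}\alpha_{F,i}\Pi_{i+1,t}(z)\,\gamma G_{i'}\big(s_{i+1},\pi_{i'}(s_{i+1})\big).\tag{9}$$
The weights in the sum total at most $1$, and $\gamma\|G_i\|\le4\gamma\sigma=O(1)$. Thus $\|U_t\|=O(\sigma e^{-\tau_t/16})$ for $t\le t_0$.

Now take $t=t_0$ and substitute $G=F+U$ in the sum in (9). The $U$ terms contribute $O(\gamma\tau_{t_0})=O(\delta^2\log(1/\delta))$. At state $0$, the $F$ terms and the initial term are $O(\gamma)$. At states $1$ and $2$, the $F$ terms sum to a point of the segment $[0,\mathbf v]$, and the initial term is $G_0(z)/\sigma+O(\gamma)$.

Write $x_t=\mathbf v\cdot G_t(z^\circ)$. For small $\delta$, these estimates give $x_{t_0}<-1/2$. They also show that at $t_0$ and the preceding $K$ steps,
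$$|U_t(0,\cdot)|\le\delta/4,\qquad|U_t(j,\cdot)|\le4\ \ (j=1,2),\qquad|G_t(z^\circ)-x_t\mathbf v|\le\delta/8.\tag{10}$$

These convex constraints persist forever. Indeed, targets for $U(0,\cdot)$ have length at most $14\gamma\le\delta/4$. Targets for $U(j,\cdot)$ are within $\gamma\delta/4$ of $\mathbf v$ if the target policy chooses $a$ at state $0$, and within $\gamma\delta/4$ of $0$ if it chooses $b$.

**The shared entry.** After $t_0$, the pair $(0,a)$ is alone in $\mathcal B_a$. The pair $(0,b)$ lies in $\mathcal B_b$ and can share it only with $(1,b)$ and $(2,b)$. By (10), $z^\circ$ lies in $\mathcal B_b$ whenever $|x_t|\le\delta/4$. All entries of $C$ lie in $[0,9]$.

Consider an interval $J$ after $t_0$ on which $|x_t|\le\delta/4$, and put $\Lambda=\sum_{t\in J}\lambda_t$. At its end, (8) gives
$$C[\mathcal B_a]\le1+8e^{-\Lambda/8}+o(1).$$
Updates from $(2,b)$ have target $9$, so omitting them can only lower $C[\mathcal B_b]$. The remaining updates have targets $0$ and $9$, at rates $1/8$ and $1/16$. By (8), every interval sum of $\alpha_{C,t}(R(z_t)-3)$ over these updates is $o(1)$. Summation by parts, as in Lemma 1, gives
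$$C[\mathcal B_b]\ge3-3e^{-3\Lambda/16}-o(1).$$
Hence $b$ is greedy at state $0$ whenever $\Lambda\ge30$.

**The trap.** Suppose $t\ge t_0$ is the first step with $x_{t+1}>\delta/4$. Step $i$ changes $x$ by at most $6\alpha_i$. So $|x_i|\le\delta/4$ throughout an interval ending at $t$ on which $\sum_i\alpha_i\ge\delta/12-o(1)$. On that interval,
$$\sum_i\lambda_i\ge m^{p-q}\big(\delta/12-o(1)\big)>31+K$$
for large $m$. The target tables at step $t$ therefore prefer $b$ at state $0$. The update moves $x_t\le\delta/4$ toward a number of size at most $\gamma\delta/4$, which contradicts $x_{t+1}>\delta/4$.

Thus $x_t\le\delta/4$ for all $t\ge t_0$, whereas $\mathbf v\cdot G^*(z^\circ)>1$. So $G_t\not\to G^*$, and Lemma 2(c) shows that $\pi_t\ne\pi^*$ infinitely often. ∎
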